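# The Optimal Trade-off Between Long-Term Fairness and Switching in Online Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When actions are indivisible, long-term fairness requires alternating between them, and every change of action has a cost. We determine this trade-off for every fairness norm and every bounded convex set of loads. It is governed by a single Cheeger constant $h$. First, we prove that an algorithm that switches once per $B$ rounds can be forced to let the cumulative loads drift $\Omega(hB)$ from their targets, even if it knows the whole input. Then, we give `FairFlow`, which transforms any randomized online algorithm without changing its action distribution in any round. Over $T$ rounds, it adds at most $T/B$ switches in expectation and, with high probability, keeps the realized loads within $O(h(B+\log T))$ of their expectations on every interval. Independent resampling leaves an imbalance of order $\sqrt{TB}$. Consequently, the price of turning fairness in expectation into realized fairness is $\Theta(\sqrt{h/T})$ per round, where resampling pays $T^{-1/3}$. Finally, we derive optimal regret rates and competitive ratios for fairness-regularized online optimization with bounded switching costs, with no convexity of the actions or hitting costs.

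## 1 Introduction

Many online systems pay to change their configuration and must also spread their long-term effects fairly over several entities. A data center operator, for example, pays to migrate a workload and is accountable for the pollution that each region receives. Li, Han, Wierman and Ren [1] formalized this combination. For strongly convex hitting costs and squared Euclidean switching costs, they matched the best competitive ratio known without fairness, against a benchmark with nearly stationary loads. They left open more general switching costs and the removal of strong convexity.

Convexity hides much of the conflict between the two goals, since a fractional action can serve all entities at once. If a workload must run at one site, or a channel must go to one user, an algorithm can be fair only by taking turns. This raises a basic question: *how often must an online algorithm switch in order to be fair?*

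Randomization restores convexity only in expectation. An algorithm that tosses one coin and keeps the chosen action forever may be perfectly fair on average and very unfair in every run. The standard remedy is to resample every $B$ rounds. The errors of different blocks then accumulate to order $\sqrt{TB}$, and the best choice of $B$ costs order $T^{-1/3}$ per round. Online discrepancy algorithms prevent such accumulation, but they may switch in every round. They cannot be run on blocks, because the action for a block must be chosen before its total load is known.

**Contributions.** We answer the question in terms of a Cheeger constant $h$ of the fairness norm and the load set (Definition 3.2). With $T/B$ additional switches, the optimal imbalance is

$$\Theta(hB).$$

The constants are absolute, and the statement holds for $B$ from a constant multiple of $\log T$ up to $T/n_0$, where $n_0$ depends only on the norm and the load set.

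The upper bound (Theorem 5.2) transforms an arbitrary randomized online algorithm. It preserves every per-round distribution and does not depend on the number of actions. The lower bound (Theorem 4.1) uses two actions and applies to offline algorithms. Thus knowledge of the future does not improve the worst-case trade-off, in any norm. For min-max fairness with loads of bounded Euclidean length, $h$ is bounded independently of the number of entities.

We then return to the objective of [1]. Realized fairness costs $\Theta(\sqrt{h/T})$ more than fairness in expectation, and this is also the minimax regret against balanced mixtures of a fixed number of actions. In the Euclidean setting with $M$ entities, the rate is $\Theta(\min\{M^{1/4}T^{-1/2},T^{-1/3}\})$, uniformly in $M$ and $T$. For monotone fairness norms and nonnegative loads, every metrical task system keeps its fairness-free competitive ratio against the benchmark of [1].

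## 2 Related Works

**Switching costs and long-term fairness.** Goel et al. [2] found the optimal ratio for strongly convex smoothed optimization. Long-term objectives without switching costs are commonly handled by auxiliary variables and dual prices [3, 4], and [1] joins these two lines. For scalar losses, lazy randomized learners achieve square-root regret with few switches [5, 6], also with high probability [7]. See [8, 9] for convex and dynamic versions. These results bound a scalar regret and do not keep a realized vector of loads close to its expectation. Our pricing step follows [1, 3, 4], with a potential smoothed as in [5, 10].

**Online discrepancy.** Against an oblivious adversary, unit vectors can be signed online with polylogarithmic imbalance in every coordinate [11, 12]. Liu, Sah and Sawhney [13] use a walk with a fixed stationary law and recurse on the vectors it leaves unsigned. Smirnov and Vershynin [14] run a Metropolis walk on a convex body, bound its discarded steps through the translation sensitivity of a density, and prove optimality in dimension one. Guo, Fang and Lu [15] use directional total variation and Cheeger constants for offline signing. We take the stationary law, the recursion and the variation functional from these papers. None of them limits the number of sign changes. Alon and Graur [16] do count changes, as cuts in online necklace splitting. Their deterministic bounds have the same order as independent resampling, up to logarithms.

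**Non-reversible sampling.** Our subroutine is a piecewise deterministic Markov process of a kind known in Monte Carlo simulation. With two equally likely actions it is a zig-zag process [17] along a line, and its general jump rule is that of forward event-chain sampling [18]. What is new is its use for online rounding, where the adversary supplies the velocities and jumps correspond to switches. We prove the invariance property in the form we need.

## 3 Problem Formulation

There are $T$ rounds, an action set $\mathcal X$ and an initial action $x_0$. In round $t$, the algorithm observes a hitting cost $f_t:\mathcal X\to[0,\infty)$ and a load map $a_t:\mathcal X\to\mathcal Z\subset\mathbb R^M$, and then chooses $x_t$. Its cost is

$$\mathrm{cost}(x_{1:T})=\frac1T\sum_{t=1}^T\big[f_t(x_t)+d(x_t,x_{t-1})\big]+g\Big(\frac1T\sum_{t=1}^Ta_t(x_t)\Big).$$

The model of [1] has $a_t(x)=A_tx$. We call an algorithm *blind* if it chooses $x_t$ before observing $(f_t,a_t)$. A *switch* is a round with $x_t\ne x_{t-1}$.

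### 3.1 Assumptions

Fix a norm $\|\cdot\|$ on $\mathbb R^M$, with dual norm $\|\cdot\|_*$.

**Assumption 3.1.**

- $\mathcal X$ is a standard Borel space, for example a finite set, and all maps are measurable.
- The switching cost $d$ takes values in $[0,\beta]$.
- $\mathcal Z$ is compact and convex with nonempty interior. We write $\mathcal V=\mathcal Z-\mathcal Z$ and $Z=\max_{v\in\mathcal V}\|v\|$.
- The fairness cost $g$ is convex and $L$-Lipschitz on $\mathcal Z$.
- The input is arbitrary but does not depend on the algorithm's coin tosses.

### 3.2 Plans, imbalance and the Cheeger constant

A *plan* is a random action sequence $\xi_{1:T}$, with $\xi_0=x_0$. Write $y_t=\mathbb E\,a_t(\xi_t)$. The plan's *ex-ante cost* charges only these expected loads:

$$\overline{\mathrm{cost}}(\xi)=\frac1T\sum_{t=1}^T\mathbb E\big[f_t(\xi_t)+d(\xi_t,\xi_{t-1})\big]+g\Big(\frac1T\sum_{t=1}^Ty_t\Big).$$

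A plan is *online* if a randomized online algorithm generates it. Then the law $p_t$ of $\xi_t$ and the conditional law $P_t$ of $\xi_t$ given $\xi_{t-1}$ are determined by the input seen so far. The *imbalance* of $x_{1:T}$ relative to a plan is

$$\mathrm{imb}=\max_{1\le t_1\le t_2\le T}\Big\|\sum_{t=t_1}^{t_2}\big(a_t(x_t)-y_t\big)\Big\|.$$

**Definition 3.2 (Cheeger constant).** For a density $\rho$ on $\mathbb R^M$, let $V_v(\rho)=\int|\partial_v\rho|$. Define

$$h=\inf_\rho\ \max_{v\in\mathcal V}V_v(\rho),$$

where $\rho$ ranges over $C^1$ probability densities supported in the unit ball of $\|\cdot\|$.

From now on, $\rho$ is a fixed such density with $\max_{v\in\mathcal V}V_v(\rho)\le2h$. Its dilation $\rho_r(w)=r^{-M}\rho(w/r)$ is supported in the ball of radius $r$ and satisfies

$$V_v(\rho_r)\le 2h/r\qquad(v\in\mathcal V).\tag{1}$$

## 4 The Hardness of Fairness with Few Switches

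A *sign instance* has $\mathcal X=\{-1,1\}$, $f_t=0$, $d(x,x')=\beta\mathbf 1\{x\ne x'\}$, $g=L\|\cdot\|$ and $a_t(x)=o_t+xv_t$. Here $v_t\in\mathcal V/2$ is arbitrary and $o_t$ is chosen so that both loads lie in $\mathcal Z$. If $\mathcal Z=-\mathcal Z$, we take $o_t=0$. The *coin plan* picks one uniform sign and keeps it. Relative to this plan, the imbalance is the largest norm of an interval sum of the vectors $x_tv_t$.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for every norm and every $\mathcal Z$, the following holds for some $n_0$. If $B\ge1/c$ and $T\ge n_0B$, there is a distribution over sign instances on which every algorithm with at most $1+T/B$ expected switches, even an offline one, satisfies*

$$\mathbb E\,\mathrm{imb}\ge c\,hB$$

*relative to the coin plan.*

The proof, in Appendix A, turns an algorithm into a density. A sign sequence with few switches carries little information about the input. Its running sum is therefore almost independent of both the next and the previous input vector. This makes the law of the running sum almost invariant under translations, and the definition of $h$ forces such a law to be spread out.

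**Theorem 4.2.** *Suppose $\mathcal Z=-\mathcal Z$ and $\beta,L>0$. For all sufficiently large $T$ and every randomized online algorithm, some sign instance has*

$$\mathbb E\,\mathrm{cost}(x_{1:T})\ge c\sqrt{\beta Lh/T},$$

*where $c>0$ is absolute. On the same instance, the coin plan has ex-ante cost at most $\beta/T$.*

Without randomization the loss does not vanish. Against a deterministic algorithm with $S$ switches, the input $v_t=x_{t-1}v$ produces total load $(T-2S)v$, so the cost is bounded away from zero.

Vanishing regret against the unrestricted offline optimum is also impossible [1, Theorem 4.1]. We therefore use the benchmark of [1], extended to random sequences so that it may share time between actions.

**Definition 4.3 (Balanced plan).** Divide the horizon into frames of $R$ consecutive rounds, where $R$ divides $T$. A plan $\xi^*$, possibly offline, with expected loads $y_t^*$ and average expected load $\bar y^*$ is *$(R,\delta)$-balanced* if

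$$\sum_{\text{frames }F}\Big\|\sum_{t\in F}(y_t^*-\bar y^*)\Big\|\le\delta .$$

The $(R,\delta)$-optimal sequence of [1] is a deterministic balanced plan. The coin plan in Theorem 4.2 is $(R,0)$-balanced for every $R$.

## 5 `FairFlow`: Realized Fairness with Few Switches

### 5.1 Algorithm Design

#### 5.1.1 Keeping the imbalance stationary

We store the accumulated error, plus a random initial offset, in a vector $w$. The aim is to keep $w$ distributed as $\rho_r$ and independent of the current action. The first property bounds the error. The second allows the plan and the loads to change arbitrarily between rounds.

Given a radius $r$, a distribution $p$ on actions and a bounded load map $a$, put

$$u(x)=a(x)-\int a\,dp,\qquad D_x(w)=\langle\nabla\rho_r(w),u(x)\rangle .$$

Write $D_+$ and $D_-$ for positive and negative parts. The subroutine $\mathrm{Flow}(r,p,a)$ evolves a state $(w,x)$ for one unit of continuous time:

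- The position $w$ moves with velocity $u(x)$.
- At rate $D_x(w)_-/\rho_r(w)$ the process *jumps*. The action is replaced by a draw $x'$ from the distribution proportional to $D_{x'}(w)_+\,p(dx')$.

The subroutine returns the final state and the *occupation measure* $q$, which records the time spent at each action. The displacement of $w$ is exactly

$$\int a\,dq-\int a\,dp.\tag{2}$$

**Lemma 5.1.** *Start $\mathrm{Flow}(r,p,a)$ from the law $\rho_r\otimes p$. The process is almost surely well defined and has this law at all times. In particular, $\mathbb E q=p$. If $u(x)\in\theta\mathcal V$ for all $x$, the expected number of jumps is at most $\theta h/r$.*

#### 5.1.2 Resolving the split rounds

A round that contains a jump is split between several actions, but only one can be played. We pass its occupation measure to a second, independent flow, and continue until one action remains.

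> **Algorithm 1: `FairFlow`**
>
> **Input:** an online plan $(p_t,P_t)$ and a parameter $B$.
>
> Set $\tilde x_0=x_0$. Independently draw $w^1\sim\rho_{2hB}$ and, when first needed, $w^k\sim\rho_{2h}$ for $k\ge2$. In round $t$:
>
> 1. Draw $\hat x_t\sim P_t(\cdot\mid\tilde x_{t-1})$.
> 2. Run $\mathrm{Flow}(2hB,p_t,a_t)$ from $(w^1,\hat x_t)$. Store the final state as $(w^1,\tilde x_t)$ and the occupation measure as $q_t^1$.
> 3. For $k=2,3,\dots$, while $q_t^{k-1}$ is not a point mass: draw $x\sim q_t^{k-1}$ and run $\mathrm{Flow}(2h,q_t^{k-1},a_t)$ from $(w^k,x)$. Store the final position as $w^k$ and the occupation measure as $q_t^k$.
> 4. Play the action $x_t$ that carries the last occupation measure.

The *one-level variant* plays $\hat x_t$ and omits Steps 3 and 4. It is blind whenever the plan is generated by a blind algorithm.

#### 5.1.3 Pricing the fairness cost

To obtain a good plan, we run a base algorithm on the scalar hitting costs

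$$\ell_t(x)=f_t(x)+\langle\kappa_t,a_t(x)\rangle .$$

Let $\psi(Q)=\|Q\|$, except in Theorem 5.4(b), where $\psi(Q)=\|Q_+\|$. Put $\Phi(Q)=L\int\psi(Q+w)\rho_r(w)\,dw$ with $r=\sqrt{TRhZ}$. Starting from $Q_0=0$, set

$$\kappa_t=\nabla\Phi(Q_{t-1}),\qquad z_t\in\arg\min_{z\in\mathcal Z}\big[g(z)-\langle\kappa_t,z\rangle\big],\qquad Q_t=Q_{t-1}+y_t-z_t.\tag{3}$$

Here $y_t$ is the base algorithm's expected load. The prices are therefore deterministic, and the base algorithm faces an oblivious input.

### 5.2 Performance Analysis

**Theorem 5.2.** *For every online plan and every $B\ge1$, `FairFlow` has the following properties.*

*(a) For every $t$, the action $x_t$ has law $p_t$.*

*(b) For every $t$ and every switching cost with values in $[0,\beta]$,*

$$\mathbb E\,d(x_t,x_{t-1})\le\mathbb E\,d(\xi_t,\xi_{t-1})+\beta/B.$$

*(c) For every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*

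$$\mathrm{imb}\le4h\big(B+\log_2(T/\varepsilon)\big).$$

*Moreover, $\mathbb E\,\mathrm{imb}\le4h(B+\log_2T+2)$.*

Part (b), applied to $d(x,x')=\mathbf 1\{x\ne x'\}$, bounds the expected number of additional switches by $T/B$. Part (c) then matches Theorem 4.1 once $B\ge\log T$. For bounded $B$, some growth in $T$ is unavoidable, since online signing already incurs imbalance $\Omega(\sqrt{\log T})$ with unlimited switching [12].

**Corollary 5.3.** *For every online plan $\xi$, `FairFlow` with a suitable $B$ satisfies*

$$\mathbb E\,\mathrm{cost}(x_{1:T})\le\overline{\mathrm{cost}}(\xi)+4\sqrt{\frac{\beta Lh}{T}}+\frac{4Lh(\log_2T+3)}{T}.$$

*The one-level variant, with a suitable $B$, has expected cost at most $\overline{\mathrm{cost}}(\xi)+3\sqrt{(\beta+LZ)Lh/T}$.*

By Theorem 4.2, the leading term of the first bound is optimal in all four parameters for every symmetric load set. Adding the prices (3) gives guarantees against the offline benchmark.

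**Theorem 5.4.** *Normalize so that $\beta\le1$ and $LZ\le2$, and let $R$ be given.*

*(a) Suppose $f_t$ takes values in $[0,1]$, and let $\Pi$ be a known set of $N\ge2$ action sequences. There is a blind algorithm such that, for every $(R,\delta)$-balanced plan $\xi^*$ supported on $\Pi$,*

$$\mathbb E\,\mathrm{cost}(x_{1:T})\le\overline{\mathrm{cost}}(\xi^*)+O\Big(\sqrt{\frac{RLh+\log N}{T}}\Big)+\frac{L\delta}{T}.$$

*(b) Suppose $\mathcal Z\subset\mathbb R^M_+$ and $g=L\|\cdot\|$, where the norm is nondecreasing in the absolute value of each coordinate. Suppose that, without fairness, some online algorithm has expected total cost at most $C\cdot\mathrm{OPT}+A$ for all nonnegative hitting costs, where $C\ge1$. Then there is an online algorithm such that, for every $(R,\delta)$-balanced plan $\xi^*$,*

$$\mathbb E\,\mathrm{cost}(x_{1:T})\le C\cdot\overline{\mathrm{cost}}(\xi^*)+O\Big(C\sqrt{\frac{RLh}{T}}\Big)+\frac{CL\delta+A}{T}.$$

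In (a), $\Pi$ may consist of the constant sequences in a finite action set, or of all sequences with a given number of switches. Take $N$ and $R$ fixed, $\delta=0$, $\beta=1$ and $LZ=2$. Then Theorem 4.2 shows that the minimax regret for large $T$ is $\Theta(\sqrt{Lh/T})$, for every norm and every symmetric load set.

In (b), every $n$-point metric admits $C=O(\log^2n)$ [19]. On some metrics this cannot be improved even without fairness [20].

## 6 Examples

**Proposition 6.1.** *Always $h\ge Z$. For the $\ell_p$ norm with $2\le p\le\infty$, we have $h=\Theta(M^{1/p})$ if $\mathcal Z$ is the Euclidean unit ball, and $h=\Theta(M^{1/2+1/p})$ if $\mathcal Z=[0,1]^M$. For the $\ell_\infty$ norm and the Euclidean unit ball, $h\le2\pi$.*

The Euclidean geometry is the one used in [1]. Here we can also treat horizons that are short compared with the dimension.

**Corollary 6.2.** *In Theorem 5.4(a), take the Euclidean norm, its unit ball as $\mathcal Z$, $\beta=L=1$, $\delta=0$, and fixed $N$ and $R$. For all $M\ge1$ and $T\ge256$, the minimax regret is*

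$$\Theta\big(\min\{M^{1/4}T^{-1/2},\ T^{-1/3}\}\big).$$

In online necklace halving, $m$ beads of each of $M$ colors arrive in sequence. They must be divided between two parties so that the shares of each color differ by at most one. A cut is needed between consecutive beads that go to different parties. For $M\ge3$, deterministic algorithms need $\Omega(Mm^{2/3})$ cuts, even if they may assign each piece after it is cut off [16].

**Corollary 6.3.** *There is a randomized algorithm that assigns each bead on arrival, always produces a valid halving, and makes $O(M\sqrt m)$ cuts in expectation.*

## 7 Conclusion

The smallest achievable product of imbalance and switching rate is, up to absolute constants, a Cheeger constant of the fairness norm and the load set. A density with small directional variation yields an online algorithm, and any algorithm with few switches yields such a density. It follows that one may design smoothed online algorithms for expected loads and then obtain realized fairness at the optimal additional cost.

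## 8 Limitation and Impact Statements

The switching guarantee holds in expectation, and the adversary must be oblivious. For $B<\log T$, the two bounds can differ by a logarithmic factor. The threshold $n_0$ for a general norm is not explicit. `FairFlow` needs the plan's transition probabilities and a good density. The density is explicit in the examples above, but we make no claim about finding one efficiently for an arbitrary norm. The results are theoretical, and the choice of a suitable fairness cost is left to the application.

# Appendix

## A Proof of the Lower Bounds

We write $\mathrm{TV}\in[0,1]$ for total variation distance and $\nu+b$ for the translate of a law $\nu$ by $b$. Entropy $H$ and mutual information $I$ are measured in bits. We use Lemma 5.1, whose proof in Appendix B.1 does not depend on this section.

**Lemma A.1.** *There is a finitely supported symmetric distribution $\mu$ on $\mathcal V/2$ such that every law $\nu$ on $\mathbb R^M$ with $\int\mathrm{TV}(\nu,\nu+b)\,\mu(db)\le1/8$ satisfies $\int\|w\|\,\nu(dw)>h/64$.*

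*Proof.* Let $\mathcal P$ be the set of laws with first moment at most $h/64$. We first show that no $\nu\in\mathcal P$ satisfies

$$\mathrm{TV}(\nu,\nu+b)\le1/8\quad\text{for all }b\in\mathcal V/2.\tag{4}$$

Suppose that $\nu$ does. Choose $b\in\mathcal V/2$ of norm $Z/2$. The open ball of radius $Z/4$ about the origin is disjoint from its translate by $b$, so (4) gives it probability at most $9/16$. Hence $h/64\ge(7/16)(Z/4)$, that is,

$$Z\le h/7.\tag{5}$$

Next we turn (4) into a bound on derivatives. Let $X_0,X_1,\dots$ be independent with law $\nu$. Let $\nu_j$ be the law of $2^{-j}X_j$, and let $\nu_{\ge j}$ be the law of $\sum_{i\ge j}2^{-i}X_i$. Fix $b\in\mathcal V/2$, and let $U_j$ be the uniform law on the segment $2^{-j}[-b,b]$.

Since $[-b,b]\subset\mathcal V/2$, (4) shows that the signed measure $e_j=\nu_j-\nu_j*U_j$ has variation norm at most $1/4$. Iterating the identity $\nu_{\ge j}=U_j*\nu_{\ge j}+e_j*\nu_{\ge j+1}$ gives the norm-convergent series

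$$\nu_{\ge0}=\sum_{j\ge0}e_0*\cdots*e_{j-1}*U_j*\nu_{\ge j}.$$

The distributional derivative $\partial_bU_j$ has variation norm at most $2^j$. Thus $\partial_b\nu_{\ge0}$ has variation norm at most $\sum_j4^{-j}2^j=2$. Since $\mathcal V$ has interior, $\nu_{\ge0}$ has a density $\varphi$ of bounded variation, with $V_v(\varphi)\le4$ for all $v\in\mathcal V$. Its first moment is at most $h/32$.

Put $r=h/16$ and $\chi(w)=(1-\|w\|/r)_+$. Then $\int\chi\varphi\ge1/2$, and the product rule gives $V_v(\chi\varphi)\le4+Z/r$. After normalization we have a density on the ball of radius $r$ with variations at most $8+2Z/r$. Mollification does not increase these variations and enlarges the support arbitrarily little. Rescaling to the unit ball and using (5), we obtain

$$h\le8r+2Z\le h/2+2h/7<h,$$

a contradiction.

The set $\mathcal P$ is convex and weakly compact. For each $b$, the map $\nu\mapsto\mathrm{TV}(\nu,\nu+b)$ is convex and weakly lower semicontinuous. We have shown that the open sets $\{\nu:\mathrm{TV}(\nu,\nu+b)>1/8\}$ cover $\mathcal P$, so finitely many do. The maximum of the corresponding finitely many functions attains its minimum on $\mathcal P$, and this minimum exceeds $1/8$.

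Sion's minimax theorem now gives a distribution $\mu$ on these vectors with $\int\mathrm{TV}(\nu,\nu+b)\,\mu(db)>1/8$ for every $\nu\in\mathcal P$. The integrand is even in $b$, so we may symmetrize $\mu$. ∎

A switch inside a long block could encode many bits through its exact position. The next lemma removes this possibility at a small cost in imbalance.

**Lemma A.2.** *Let $b_1,\dots,b_n\in\mathcal V/2$ and $c_1,\dots,c_n\in[-1,1]$. There are random integers $K_j\ge1$ and random numbers $\tilde c_j\in[-1,1]\cap2^{-7-K_j}\mathbb Z$ such that $\Pr(K_j>k)\le2^{-k}$, $\tilde c_j=c_j$ whenever $|c_j|=1$, and almost surely*

$$\max_j\Big\|\sum_{i\le j}(\tilde c_i-c_i)b_i\Big\|\le h/64.$$

*Proof.* Put $c_j^0=c_j$ and $\Delta_k=2^{-7-k}$. Stage $k\ge1$ draws a fresh position from $\rho_{h\Delta_k}$ and processes $j=1,\dots,n$ in order, carrying the position forward.

At index $j$, let $p$ be the distribution with mean $c_j^{k-1}$ on the two neighboring points of $\Delta_k\mathbb Z\cap[-1,1]$. If $c_j^{k-1}$ is on this grid, $p$ is a point mass. Draw an action from $p$ and run $\mathrm{Flow}(h\Delta_k,p,x\mapsto xb_j)$. Let $c_j^k$ be the mean of the occupation measure.

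Condition on the earlier stages. The velocities lie in $(\Delta_k/2)\mathcal V$, so by Lemma 5.1 a jump occurs at index $j$ with probability at most $1/2$. If none occurs, $c_j^k$ is on the grid. The grids are nested, so a value on the current grid never changes again. Let $K_j$ be the first $k\ge1$ with $c_j^k\in\Delta_k\mathbb Z$, and put $\tilde c_j=c_j^{K_j}$. The tail bound follows.

By (2), each prefix sum of $(c_i^k-c_i^{k-1})b_i$ is a difference of two positions, and so has norm at most $2h\Delta_k$. These bounds sum to $h/64$. ∎

**Lemma A.3.** *Let $\eta=2^{-19}$ and let $\mu$ be as in Lemma A.1. There is $n_0$ such that the following holds for all integers $n\ge n_0$ and $\tau\ge1$. Draw $b_1,\dots,b_n$ independently from $\mu$, and let $v_t=b_j$ throughout the $j$-th block of $\tau$ rounds. Every random sign sequence with at most $\eta n$ expected switches, depending arbitrarily on the input, satisfies*

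$$\frac1n\sum_{j=0}^{n-1}\mathbb E\Big\|\sum_{t\le j\tau}x_tv_t\Big\|\ge\frac{h\tau}{64}.$$

*Proof.* The passage from small entropy to approximate invariance is in the spirit of [21]. Let $c_j$ be the average sign in block $j$, and let $\zeta_j$ indicate that this block contains a switch. Then $\sum_j\mathbb E\zeta_j\le\eta n$. Apply Lemma A.2 conditionally on the input and the signs, and put

$$W_j=\sum_{i\le j}\tilde c_ib_i,\qquad \Xi=(\tilde c_{1:n},W_n).$$

*Step 1: $\Xi$ has small entropy.* With $H_2$ the binary entropy function, subadditivity and concavity give $H(\zeta_{1:n})\le nH_2(\eta)$. For each block with $\zeta_j=1$, record $K_j$ in unary, then $\tilde c_j$ in $K_j+9$ bits, and then the last sign of the block. Conditionally on the input and the signs, this takes at most $2\mathbb EK_j+10\le14$ bits in expectation.

If $\zeta_j=0$, then $\tilde c_j$ equals the sign just before block $j$. The records and $\zeta_{1:n}$ therefore determine $\tilde c_{1:n}$, and

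$$H(\tilde c_{1:n})\le n\big(H_2(\eta)+14\eta\big)\le2^{-13}n.$$

Let $K=\max_jK_j$, so that $\mathbb EK\le\log_2n+3$. The vector $W_n$ is determined by the sums $\sum_{j:b_j=b}\tilde c_j$ for $b\in\operatorname{supp}\mu$. Each lies in $2^{-7-K}\mathbb Z\cap[-n,n]$. Hence $H(W_n)=O(|\operatorname{supp}\mu|\log n)$. For a suitable $n_0$ depending only on $\mu$, we conclude that $H(\Xi)\le2^{-12}n$.

*Step 2: the running sum is almost independent of the adjacent inputs.* Independence of the $b_j$ and the chain rule, in both orders, give

$$\sum_jI(b_j;b_{<j},\Xi)=\sum_jI(b_j;b_{>j},\Xi)=I(b_{1:n};\Xi)\le2^{-12}n.\tag{6}$$

Let $\sigma_j$ be the sign of $\tilde c_j$, with $\sigma_j=1$ if $\tilde c_j=0$. Put $X_j=\sigma_jW_{j-1}$ and $Y_j=\sigma_jW_j$. Then $X_j$ is a function of $(b_{<j},\Xi)$. Since $W_j=W_n-\sum_{i>j}\tilde c_ib_i$, the vector $Y_j$ is a function of $(b_{>j},\Xi)$.

Let $J$ be an independent uniform index in $\{1,\dots,n\}$. As $b_J$ is independent of $J$, (6) yields

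$$I(b_J;X_J)\le I(b_J;X_J\mid J)\le2^{-12},$$

and likewise for $Y_J$. Let $\nu$ and $\nu'$ be the laws of $X_J$ and $Y_J$. By Pinsker's inequality, the laws of $(X_J,b_J)$ and $(Y_J,b_J)$ are within total variation $1/64$ of $\nu\otimes\mu$ and $\nu'\otimes\mu$, respectively.

*Step 3: its law is almost invariant.* We have $Y_J=X_J+b_J$ unless $\zeta_J=1$, which has probability at most $\eta$. Applying the map $(w,b)\mapsto(w+b,b)$ and the triangle inequality gives

$$\int\mathrm{TV}(\nu+b,\nu')\,\mu(db)\le\frac1{32}+\eta .$$

Since $\mu$ is symmetric,

$$\int\mathrm{TV}(\nu-b,\nu+b)\,\mu(db)\le\frac1{16}+2\eta\le\frac18 .$$

This is the hypothesis of Lemma A.1 for the law of $X_J/2$. Therefore $\mathbb E\|W_{J-1}\|=\mathbb E\|X_J\|\ge h/32$. By Lemma A.2, $\mathbb E\|\sum_{i<J}c_ib_i\|\ge h/64$. Multiplying by $\tau$ finishes the proof. ∎

### A.1 Proof of Theorem 4.1

Take $c=\eta/512$, $\tau=\lfloor\eta B/4\rfloor$ and $n=\lfloor T/\tau\rfloor$. Then $\tau\ge\eta B/8$ and $n\ge T/(2\tau)\ge2T/(\eta B)\ge n_0$. In particular, $1+T/B\le2T/B\le\eta n$. Use the input of Lemma A.3, followed by zero vectors. The lemma gives $\mathbb E\,\mathrm{imb}\ge h\tau/64\ge chB$. ∎

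### A.2 Proof of Theorem 4.2

Take $\tau=\lceil\sqrt{\beta T/(Lh)}\rceil$ and $n=\lfloor T/\tau\rfloor$. For large $T$, we have $\tau\le2\sqrt{\beta T/(Lh)}$ and $n\ge\max\{n_0,T/(2\tau)\}$. Run the algorithm on the input of Lemma A.3, padded with zeros.

If it makes more than $\eta n$ switches in expectation, its expected cost is at least

$$\frac{\beta\eta n}{T}\ge\frac\eta4\sqrt{\frac{\beta Lh}{T}}.$$

Otherwise, choose $j\in\{0,\dots,n-1\}$ uniformly and replace all vectors after round $j\tau$ by zero. The algorithm is online, so its behavior up to that round is unchanged. By Lemma A.3, its expected fairness cost is at least

$$\frac{Lh\tau}{64T}\ge\frac1{64}\sqrt{\frac{\beta Lh}{T}}.$$

In either case, some fixed input attains the bound. The coin plan has zero expected loads and at most one switch. ∎

## B Proof of the Guarantees for `FairFlow`

### B.1 Proof of Lemma 5.1

Write $\lambda(w,x)=D_x(w)_-/\rho_r(w)$ on the open set $O=\{\rho_r>0\}$. Along a straight segment of the motion, $\lambda\ge-\frac d{ds}\log\rho_r$. The integrated jump rate therefore diverges on approaching the boundary of $O$, so a jump almost surely comes first. Since $\int u\,dp=0$, we can define

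$$\Gamma(w)=\int D_x(w)_+\,p(dx)=\int D_x(w)_-\,p(dx).$$

We prove the following claim by induction on $k\ge0$.

> At each time $s$, the law of the state, restricted to the event of at most $k$ jumps so far, has density at most $\rho_r(w)$ with respect to $dw\,p(dx)$.

Suppose the claim holds for $k-1$. Multiplying by the jump rate and integrating over $x$ shows that the times and positions of the first $k$ jumps have expected counting measure at most $\Gamma(w)\,ds\,dw$. In particular, $\Gamma>0$ at these jumps almost surely, so the new action is well defined. The times and the states just after these jumps have expected counting measure at most

$$D_x(w)_+\,ds\,dw\,p(dx).\tag{7}$$

For $k=0$ this bound is trivially true, so the rest of the argument also proves the base case.

Fix $s$, $x$ and $w\in O$, and trace the motion backward by setting $w_{s'}=w-(s-s')u(x)$. Let $s_0\ge0$ be the smallest time such that $w_{s'}\in O$ for all $s'\in(s_0,s]$. Let

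$$S(s')=\exp\Big(-\int_{s'}^s\lambda(w_{s''},x)\,ds''\Big)$$

be the probability of making no jump between $s'$ and $s$.

Decompose according to the last jump. By (7) and the translation invariance of Lebesgue measure, the density in the claim is at most

$$\rho_r(w_{s_0})S(s_0)+\int_{s_0}^sD_x(w_{s'})_+\,S(s')\,ds'.\tag{8}$$

The first term accounts for paths with no jump. If $s_0>0$, there are no such paths and this term is zero. Finally,

$$\frac d{ds'}\big[\rho_r(w_{s'})S(s')\big]=\big(D_x(w_{s'})+D_x(w_{s'})_-\big)S(s')=D_x(w_{s'})_+\,S(s').$$

Thus (8) equals $\rho_r(w)$, which proves the claim.

Letting $k\to\infty$, the expected number of jumps in unit time is at most

$$\int\Gamma(w)\,dw=\frac12\int V_{u(x)}(\rho_r)\,p(dx)<\infty .$$

Hence the process is almost surely defined on all of $[0,1]$. At each time its law is a probability measure dominated by $\rho_r\otimes p$, and so equals $\rho_r\otimes p$. Averaging over time gives $\mathbb Eq=p$. If $u(x)\in\theta\mathcal V$, then (1) bounds the last display by $\theta h/r$. ∎

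### B.2 Proof of Theorem 5.2

A flow whose action distribution is a point mass does nothing. We may therefore regard all levels $k\ge1$ as running in every round. All velocities lie in $\mathcal V$, because $\mathcal Z$ is convex.

*The first level.* We claim that $(w^1,\tilde x_t)$ has law $\rho_{2hB}\otimes p_t$ after round $t$. This holds for $t=0$. If it holds for $t-1$, then Step 1 produces the law $\rho_{2hB}\otimes p_t$, and Step 2 preserves it by Lemma 5.1. Consequently:

- $(\tilde x_{t-1},\hat x_t)$ has the law of $(\xi_{t-1},\xi_t)$;
- $\mathbb Eq_t^1=p_t$;
- the first level jumps in round $t$ with probability at most $1/(2B)$.

*The other levels.* No level affects an earlier one. For $k\ge2$, condition on the entire run of levels $1,\dots,k-1$. Then $q_1^{k-1},\dots,q_T^{k-1}$ is a fixed sequence. By induction on $t$ and Lemma 5.1, level $k$ starts round $t$ from the law $\rho_{2h}\otimes q_t^{k-1}$. Its output has conditional mean $q_t^{k-1}$, and it jumps with conditional probability at most $1/2$. Since $B\ge1$,

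$$\mathbb Eq_t^k=p_t,\qquad\Pr(q_t^k\text{ is not a point mass})\le2^{-k}.\tag{9}$$

(a) By (9), Step 3 terminates almost surely, and $q_t^k$ is the point mass at $x_t$ for all large $k$. Bounded convergence shows that $x_t$ has law $p_t$.

(b) If the first level jumps in neither round $t-1$ nor round $t$, then $(x_{t-1},x_t)=(\tilde x_{t-1},\hat x_t)$. The exceptional event has probability at most $1/B$ and adds at most $\beta$ to the switching cost.

(c) Sum (2) over the levels. The sum telescopes, so $a_t(x_t)-y_t$ is the total displacement of all positions $w^k$ in round $t$. Over any interval, $w^1$ moves a net distance of at most $4hB$, and every other position at most $4h$. If $K$ levels are ever used, then

$$\mathrm{imb}\le4h(B+K-1).$$

By (9), $\Pr(K>k)\le T2^{-k}$. Taking $k=\lceil\log_2(T/\varepsilon)\rceil$ gives the probability bound. The expectation bound follows from

$$\mathbb E(K-1)\le\sum_{k\ge1}\min\{1,T2^{-k}\}\le\log_2T+2.\qquad∎$$

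### B.3 Proof of Corollary 5.3

Theorem 5.2 and the Lipschitz property of $g$ bound the excess cost by

$$\frac\beta B+\frac{4Lh(B+\log_2T+2)}T.$$

Choose $B=\max\{1,\sqrt{\beta T/(4Lh)}\}$.

For the one-level variant, the analysis of the first level holds for every $B>0$. The action $\hat x_t$ has law $p_t$. Except with probability $1/(2B)$, it equals $\tilde x_t$ and carries all of $q_t^1$. The expected switching cost therefore grows by at most $\beta/(2B)$ per round. Also $\mathbb E\|a_t(\hat x_t)-\int a_t\,dq_t^1\|\le Z/(2B)$. By (2), the excess cost is at most

$$\frac{\beta+LZ}{2B}+\frac{4LhB}T.$$

Its minimum over $B$ is $\sqrt{8(\beta+LZ)Lh/T}$. ∎

### B.4 Proof of Theorem 5.4

In both cases, $\psi$ is positively homogeneous and $1$-Lipschitz, and $g(y)\le g(z)+L\psi(y-z)$ for $y,z\in\mathcal Z$. We have $\nabla\Phi(Q)=L\int\nabla\psi(w)\rho_r(w-Q)\,dw$. With $\Lambda=2Lh/r$, (1) therefore gives

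$$|\Phi-L\psi|\le Lr,\qquad\|\nabla\Phi\|_*\le L,\qquad\|\nabla\Phi(Q+sv)-\nabla\Phi(Q)\|_*\le s\Lambda\tag{10}$$

for $v\in\mathcal V$ and $s\ge0$. Expanding $\Phi$ along the steps of (3), we obtain

$$L\psi(Q_T)\le\sum_t\langle\kappa_t,y_t-z_t\rangle+2Lr+T\Lambda Z/2.$$

Define

$$G(\xi)=\sum_t\mathbb E\big[\ell_t(\xi_t)+d(\xi_t,\xi_{t-1})\big],\qquad E=\sum_t\big[g(\bar y^*)-\langle\kappa_t,\bar y^*\rangle\big].$$

Convexity gives $Tg(\frac1T\sum_ty_t)\le\sum_tg(z_t)+L\psi(Q_T)$. By the choice of $z_t$, the base algorithm's plan $\xi$ therefore satisfies

$$T\,\overline{\mathrm{cost}}(\xi)\le G(\xi)+E+2Lr+T\Lambda Z/2.\tag{11}$$

In the $i$-th round of a frame, the price is within $(i-1)\Lambda$ of the frame's first price in the dual norm. Since $\|y_t^*-\bar y^*\|\le Z$, Definition 4.3 gives

$$
\begin{aligned}
G(\xi^*)+E&=T\,\overline{\mathrm{cost}}(\xi^*)+\sum_t\langle\kappa_t,y_t^*-\bar y^*\rangle\\
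&\le T\,\overline{\mathrm{cost}}(\xi^*)+L\delta+T(R-1)\Lambda Z/2.
\end{aligned}\tag{12}
$$

Apart from $L\delta$, the errors in (11) and (12) sum to

$$2Lr+TR\Lambda Z/2=3L\sqrt{TRhZ}=O(\sqrt{TRLh}).\tag{13}$$

(a) Run exponential weights with rate $\theta$ on $\Pi$, giving the sequence $\omega$ the loss $\ell_t(\omega_t)+d(\omega_t,\omega_{t-1})$. In each round these losses lie in an interval of length $4$. The standard bound [22, Theorem 2.2] gives regret at most $\ln N/\theta+2\theta T$.

Each normalized weight retains at least a fraction $e^{-4\theta}$ of its value in one update, so consecutive distributions are within total variation $4\theta$. Couple them maximally and play the current action of the selected sequence. A change of sequence adds at most $\beta\le1$ to the switching cost. With $\theta=\sqrt{\ln N/T}$, this blind algorithm has

$$G(\xi)\le G(\xi^*)+7\sqrt{T\ln N}.$$

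Combine this with (11)–(13), and apply the one-level bound in Corollary 5.3.

(b) Here $\psi$ is coordinatewise nondecreasing, so $\kappa_t\ge0$ and $\ell_t\ge0$. Using the given algorithm as the base algorithm yields $G(\xi)\le C\,G(\xi^*)+A$. Since $\|\kappa_t\|_*\le L$ and $g=L\|\cdot\|$, we also have $E\ge0$. Hence

$$G(\xi)+E\le C\big(G(\xi^*)+E\big)+A.$$

Again apply (11)–(13) and the one-level bound in Corollary 5.3. ∎

## C Proofs for the Examples

### C.1 Proof of Proposition 6.1

Let $\varphi$ be any density admissible in Definition 3.2. Given $v$, choose $\kappa$ with $\|\kappa\|_*=1$ and $\langle\kappa,v\rangle=\|v\|$. Integration by parts gives $\|v\|=-\int\langle\kappa,w\rangle\,\partial_v\varphi\le V_v(\varphi)$. Thus $h\ge Z$.

For the upper bounds, use the density $\prod_i\cos^2(\pi w_i/2)$ on $[-1,1]^M$, as in [14]. The coordinates $-\pi\tan(\pi w_i/2)$ of its logarithmic gradient are independent and centered, with variance $\pi^2$. By Cauchy–Schwarz, its variation along $v$ is at most $\pi\|v\|_2$. Shrinking the cube into the $\ell_p$ unit ball multiplies this by $M^{1/p}$.

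For the lower bounds, integration by parts gives

$$M=-\int\langle w,\nabla\varphi\rangle\le M^{1/2-1/p}\int\|\nabla\varphi\|_2 .$$

By Khintchine's inequality, some $s\in\{-1,1\}^M$ therefore has $V_s(\varphi)\ge M^{1/2+1/p}/\sqrt2$. For the cube, $s\in\mathcal V$. For the ball, $2s/\sqrt M\in\mathcal V$. ∎

### C.2 Proof of Corollary 6.2

*Upper bound.* In (3), use $\Phi(Q)=L\sqrt{r^2+\|Q\|_2^2}$ with $r=Z\sqrt{TR}$. This satisfies (10) with $\Lambda=LZ/r$. The proof of Theorem 5.4(a) then gives a plan with ex-ante regret $O(T^{-1/2})$, independently of $M$. The one-level variant realizes it at an additional cost of $O(M^{1/4}T^{-1/2})$.

Alternatively, draw a fresh action from $p_t$ every $B$ rounds and follow the kernels $P_t$ in between. The load errors of different blocks are independent and centered, so their sum has expected norm at most $Z\sqrt{TB}$. The additional cost is $O(1/B+\sqrt{B/T})$, which is $O(T^{-1/3})$ for $B=\lceil T^{1/3}\rceil$.

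*Lower bound.* Let $\Pi$ contain both constant sign sequences. Put $m=\min\{M,\lfloor T^{2/3}\rfloor\}$ and $\tau=\lfloor\sqrt T/m^{1/4}\rfloor$, so that $\tau\ge1$ and $m\tau\le T$. A *cycle* presents each of the first $m$ coordinate vectors for $\tau$ rounds. Consider the sign instance with $\lfloor T/(m\tau)\rfloor$ cycles followed by zeros.

If every cycle has at least $m/2$ expected switches, the expected cost is at least $1/(4\tau)\ge m^{1/4}/(4\sqrt T)$.

Otherwise, some cycle has at least $m/2$ switch-free blocks in expectation. Its total load has expected $\ell_1$ norm at least $\tau m/2$, and hence expected Euclidean norm at least $\tau\sqrt m/2$. The running sum at one of the cycle's two endpoints then has expected norm at least $\tau\sqrt m/4$. Replace all later vectors by zero. The expected cost is at least

$$\frac{\tau\sqrt m}{4T}\ge\frac{m^{1/4}}{8\sqrt T}.$$

The coin plan has ex-ante cost at most $1/T\le1/(16\sqrt T)$. In both cases the regret is therefore at least $m^{1/4}/(16\sqrt T)$. ∎

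### C.3 Proof of Corollary 6.3

Represent a bead of color $i$ by the $i$-th coordinate vector. Use the $\ell_\infty$ norm and the Euclidean unit ball, so that $h\le2\pi$. Run the first level of `FairFlow` on the coin plan with $B=\sqrt m$, and let $c_t\in[-1,1]$ be the mean of $q_t^1$. By (2), the running sum of the $c_t$ over each color has absolute value at most $8\pi B$.

If $|c_t|=1$, set $x_t=c_t$. Otherwise, choose a sign that keeps the running sum of $x_t-c_t$ over the current color in $[-1,1]$. Such a sign always exists. The two shares of each color then differ by at most $D=\lceil8\pi B\rceil+1$ at all times. Every cut is adjacent to a round with a jump, so the expected number of cuts is at most $Mm/B$.

Finally, override these signs on the last $\min\{m,D\}$ beads of each color. Give each such bead to the party that has fewer of that color, breaking ties arbitrarily. The final shares differ by at most one, and at most $2MD$ cuts are added. The expected total is $O(M\sqrt m)$. ∎
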